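# Reading the Latest Value: Tight Access Bounds for LLM-Based Agents with Append-Only Memory and Finite-Precision Retrieval

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent proof that finite-context LLM-based agents are Turing complete asks a similarity search to return the *latest* record written at an address. We determine the cost of this operation when the database is append-only and retrieval scores have finite precision. The agent serves $T$ reads and writes online, stores records of polylogarithmic length, and keeps at most $\sqrt T$ bits between operations. Suppose that scores take constantly many values, that an access returns constantly many records, and that the agent appends polylogarithmically many records per operation. The optimal number of accesses per operation is then $\Theta(\log\log T/\log\log\log T)$ if each query breaks ties uniformly at random, and $\Theta(\log\log T)$ if ties go to the oldest record. We also determine how both costs depend on the score precision, the records returned and the records appended. The lower bounds allow randomized agents and arbitrary scoring functions, so they cover embeddings of every dimension.

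## 1 Introduction

An LLM-based agent works around its finite context by logging information to a database and retrieving it later. When a fact changes, the log holds several versions of it, and the agent needs the current one.

Anonymous (n.d.) uses this operation to prove that an agent with six tokens of context is Turing complete, and that a context of $O(\ell)$ tokens needs one access per $\ell$ steps of a fixed machine. If the latest record at any address were available in one access, the same database would provide random-access memory at no extra cost. We show that with few score levels it does not, under either random or oldest-first tie-breaking.

Let scores take $K$ values, let an access return $\ell$ records, and let the agent append $u$ records per operation, where $16\le u\le T^{\varepsilon}$ for a small constant $\varepsilon$. The results concern $T$ online operations, an append-only database of polylogarithmic-length records, and at most $\sqrt T$ bits kept between operations.

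1. **The cost under random ties.** Reads require, amortized over the $T$ operations,
$$\Theta\!\left(1+\frac{\log\log_u T}{\log\big(\ell K\log(u\log T)\big)}\right)$$
accesses. The upper bound uses duplicate records in place of score precision. The lower bound shows that no use of the retriever's randomness does asymptotically better.

2. **A separation between tie-breaking rules.** When ties go to the oldest record, the denominator becomes $\log(\ell K)$. For constant $\ell,K$ and $u=2^{\lceil\sqrt{\log T}\rceil}$, random ties need $O(1)$ accesses and oldest-first ties need $\Theta(\log\log T)$.

3. **A technique for arbitrary scoring functions.** We couple a chain of possible databases so that neighbours require different answers but differ in only one period of their history. One access can separate only a few neighbours.

## 2 Related Works

**Expressiveness of Transformers and agents.** Turing completeness is known for Transformers (Pérez et al., 2021; Merrill and Sabharwal, 2023) and for agents with external memory (Schuurmans, 2023; Qiao et al., 2026). Li et al. (2026) and Brösamle (2026) simulate random-access machines using attention that selects the latest match. Jerad et al. (2025) separate leftmost from rightmost tie-breaking for fixed Transformers without positional encodings. Our Corollary 2 is a quantitative lower bound that allows growing width, positional encodings and chain of thought. Zhao et al. (2026) study the costs of addressed and sequential agent memory. Weller et al. (2025) limit single retrievals through the embedding dimension, which we leave unrestricted.

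**Memory without overwriting.** The closest classical work is by Irani et al. (1992), who simulate ordinary memory on write-once memory and relate this to persistence. Doubly logarithmic bounds are known for persistent arrays (Dietz, 1989) and predecessor search (Beame and Fich, 2002; Pătraşcu and Thorup, 2006). Cell-probe lower bounds do not transfer to our model, because one query evaluates an arbitrary function on *every* record. For example, static predecessor search takes one query once each key is stored with its successor.

**Borrowed techniques.** Our index combines search over levels and bucketing (Willard, 1983) with periodic rebuilding (Bentley and Saxe, 1980). The oldest-first upper bound needs only these ideas. The lower bounds use geometric epochs (Fredman and Saks, 1989), and compare keys present in an epoch with absent keys, as in Iacono and Pătraşcu (2012). Coupling samples by shared random priorities is the idea behind min-hashing (Broder, 1997). To our knowledge, both lower bounds and the faster search under random ties are new.

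## 3 Motivation from the Turing-Completeness Construction

The agent of Anonymous (n.d.) appends a token at each step. Its next context must include the latest token with a given tape position, and similarity of positions cannot distinguish two visits to one cell.

The only score in that paper that separates such visits is in its third attention layer. It adds $\lambda\cos((i-j)/T)$ for steps $i,j$, with $\lambda<1-\cos(1/T)$. Two visits made $O(1)$ steps ago then differ by $O(T^{-4})$, and rounding to a few levels loses this difference.

An agent can compensate by appending auxiliary records and making more queries. We ask how many it needs. The environment of that paper also contains a tape that is edited in place; we study what the database can do without it.

## 4 Preliminary

Logarithms are to base 2 unless indicated. The parameters $\ell\ge1$, $K\ge2$, $u$, $w$ and $B$ are integers.

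### 4.1 Retriever

The database is an initially empty list of *entries*, each holding a $w$-bit *record*. Entries can be appended but never changed or removed. Duplicate records are allowed.

A *query* is a pair $(\phi,k)$, where $k\ge 1$ and $\phi:\{0,1\}^w\to\{0,\dots,K-1\}$ is any function. The retriever sorts the entries by decreasing score $\phi$ and returns the first $k$ records, or all of them if there are fewer. Ties follow one of two rules:

- **Random:** tied entries are ordered uniformly at random, independently for each query.
- **Oldest-first:** tied entries keep their insertion order, as in a stable sort.

An *access* is a batch of queries whose values $k$ sum to at most $\ell$.

### 4.2 Memory Task

A sequence of $T$ operations, fixed in advance, is presented one operation at a time. Each is $\mathsf{write}(a,v)$ or $\mathsf{read}(a)$, with $a,v\in\{0,\dots,T\}$. A read must be answered before the next operation arrives. The correct answer is the last value written to $a$, or $0$ if there is none.

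### 4.3 Workflow of the Agent

The agent keeps a context of $B$ bits between operations. It also knows the number of the current operation and a finite random seed. During an operation it may interleave accesses, appends and unlimited computation.

On every sequence, each read must be correct with probability at least $2/3$, and the expected number of appends must be at most $uT$. The *cost* of the agent is the maximum, over sequences, of the expected number of accesses made during reads, divided by $T$. Let $r_{\rm rand}$ and $r_{\rm old}$ be the optimal costs under the two rules.

## 5 The Access Cost of Agents with Finite Score Precision

**Theorem 1.** *There are constants $\varepsilon,C>0$ such that the following holds for each fixed $c>1$ and all large $T$. If $16\le u\le T^{\varepsilon}$, $C\log T\le w\le\log^cT$ and $C\log T\le B\le\sqrt T$, then*
$$r_{\rm rand}=\Theta\!\left(1+\frac{\log\log_uT}{\log\big(\ell K\log(u\log T)\big)}\right),\qquad r_{\rm old}=\Theta\!\left(1+\frac{\log\log_uT}{\log(\ell K)}\right).$$
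*The upper bounds hold in expectation for each read, and the agent never errs. A write uses the same order of accesses plus $O(u)$ amortized.*

For constant $\ell,K$ and polylogarithmic $u$, these are the bounds in the abstract. The agent for $u=16$ attains them even when the accesses of writes are counted. The lower bounds follow from a statement that needs no polylogarithmic limit on $w$.

**Theorem 2.** *There is a constant $\Lambda_0$ such that the following holds. Let $u\ge2$, $w\ge\log T$, $B\le\sqrt T$ and $\Lambda:=\log T/\log(uw)\ge\Lambda_0$. Even if all written values are bits,*
$$r_{\rm rand}=\Omega\!\left(1+\frac{\log\Lambda}{\log(\ell K\log(uw))}\right),\qquad r_{\rm old}=\Omega\!\left(1+\frac{\log\Lambda}{\log(\ell K)}\right).$$

**Remark 1 (Approximate search).** Rounding similarities in $[-1,1]$ down to multiples of $\gamma$ and sorting stably gives a retriever with additive error $\gamma$. Hence the oldest-first lower bound, with $K\le2/\gamma+2$, applies to any agent that works with every retriever of additive error $\gamma$.

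**Remark 2 (Tapes are easier).** A tape can be stored as two linked stacks whose nodes are labelled by creation time. A machine step then takes $O(1)$ lookups and appends. Our bounds therefore limit the extension from tapes to random access. They do not contradict Turing completeness.

### 5.1 Retrieval Construction

We prove the upper bounds of Theorem 1. Put
$$b=\lfloor u/8\rfloor,\qquad L=\lfloor\log_bT\rfloor+1,\qquad m=\max\{\lfloor\log b\rfloor,\lceil\sqrt{\log L}\,\rceil\},\qquad s=\lceil2^m/b\rceil .$$

A record consists of a label and a payload, each of $O(\log T)$ bits. One access tests whether a label is present and fetches its payload. To insert a label $\lambda$ *with copies* means to append its record together with $2^i$ records labelled $(\lambda,i)$ for each $i=1,\dots,m$. This takes fewer than $2^{m+1}$ appends.

Lemma 1 in Appendix A searches a list of $n$ labels whose present members form a prefix. It takes $O(1+\log n/\log(\ell K))$ accesses. Under random ties, if the labels were inserted with copies, it takes $O(1+\log n/\log(\ell Km))$ in expectation.

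**The index.** We first build a memory with expensive updates, numbered $0,1,\dots$. After $n$ updates, define the windows
$$W_j(n)=\big[\,b^j\lfloor n/b^j\rfloor,\ n\big).$$
They satisfy $\emptyset=W_0(n)\subseteq\dots\subseteq W_L(n)=[0,n)$. Update $i$, which assigns $v$ to $a$, has three steps.

1. Append the label $(\mathsf{log},i)$ with payload $(a,v)$.
2. For $j=1,\dots,L$, insert $(\mathsf{flag},a,j,\lfloor i/b^j\rfloor)$ with copies, unless it is already present.
3. Let $n=i+1$, and let $b^j$ be the largest power of $b$ dividing $n$. Scan the log records of $W_{j+1}(n)$ backwards. For each $(a',v')$ found, append $(\mathsf{last},a',n)$ with payload $v'$, unless that label is present.

In $N$ updates, a scan with exponent $j<L$ occurs at most $N/b^j$ times and has length below $b^{j+1}$. The index therefore uses at most $N(1+2^{m+1}L+bL)$ appends and $O(NbL)$ accesses.

To look up $a$, note that $(\mathsf{flag},a,j,\lfloor n/b^j\rfloor)$ is present exactly when $a$ was updated in $W_j(n)$. In the order $j=L,\dots,1$ the present flags form a prefix, so Lemma 1 applies. If none is present, return $0$.

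Otherwise, let $j+1$ be the least level present and put $n'=b^j\lfloor n/b^j\rfloor$. The last update of $a$ lies in $W_{j+1}(n)\setminus W_j(n)=W_{j+1}(n')$. This set is nonempty, so $b^{j+1}\nmid n'$. Hence $(\mathsf{last},a,n')$ holds the answer.

**Storage.** The $i$-th write to $a$ appends $(\mathsf{version},a,i)$ with the written value as payload. If $s\mid i$, this label is inserted with copies. If $sL\mid i$, the agent also assigns $i$ to $a$ in the index.

The index receives $N\le T/(sL)$ updates. Since $2^{m+1}/s\le2b$, the total number of appends is at most
$$T+2bT+(1+3b)T\le uT.$$
Maintaining the index takes $O(bT)$ accesses.

**Reconstruction.** Both reads and writes begin by finding the number of earlier writes to $a$. The index gives this number rounded down to a multiple of $sL$. A search among the next $L-1$ multiples of $s$ gives it rounded down to a multiple of $s$. A search among the next $s-1$ versions gives it exactly. A read then fetches that version, or returns $0$ if there is none. Only the number of index updates is kept between operations.

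**Cost.** If $m=\lfloor\log b\rfloor$, then $s=1$ and the last search is empty. Otherwise $\log s\le m$ and $m^2=O(\log L)$. Under either rule, the three searches thus take $O(1+\log L/\log(\ell K))$ accesses.

Under random ties, the first two searches involve labels with copies and take $O(1+\log L/\log(\ell Km))$ expected accesses. The third obeys the same bound, because $m\le(\ell K)^{m-1}$ gives
$$\frac{m}{\log(\ell K)}\le\frac{m^2}{\log(\ell Km)} .$$
Finally, $\log L=O(\log\log_uT)$ and
$$\log(u\log T)\le\log u+\log L+\log\log b=O(m^2).$$
This proves both upper bounds. By Lemma 2, all the scores used are rounded inner products in polylogarithmic dimension. ∎

### 5.2 Overview of the Lower Bound

The full proof is in Appendix B.

**Hiding a write.** We divide the history before a read into epochs of geometrically decreasing length. Everything appended after an epoch is too short to reveal whether a given address was written in it.

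**Building a chain.** We can therefore couple databases $0,1,\dots,g$ in which the correct answer alternates and neighbours differ in one epoch. That epoch is chosen at random from many candidates, so the earlier database is unlikely to return anything from it.

**Counting separations.** To separate two neighbours, a query must return an entry from the changed epoch of the later database. Under oldest-first ties, one access does this for at most $\ell K$ pairs. Under random ties, the expected number is larger by the logarithm of the number of useful duplicates. A sampling argument limits that number to $(uw)^{O(1)}$.

## 6 Trade-Off Between Context Length, Precision and Access Frequency

For a tape, retrieving $\ell$ records divides the number of accesses by $\Theta(\ell)$ in the construction of Anonymous (n.d.). For the Memory Task the gain is at most logarithmic. The proofs of the following corollaries are in Appendix C.

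**Corollary 1.** *Assume the setting of Theorem 1.*

*(a) For polylogarithmic $u$ and either rule, the optimal cost is $O(1)$ if and only if $\ell K\ge(\log T)^{\Omega(1)}$.*

*(b) For constant $\ell$ and $K$, we have $r_{\rm rand}=O(1)$ if and only if $\log u\ge(\log T)^{\Omega(1)}$, and $r_{\rm old}=O(1)$ if and only if $u\ge T^{\Omega(1)}$.*

A Transformer's key–value cache is also an append-only database.

**Corollary 2.** *Consider a causal Transformer with $D$ layers and $\ell$ heads per layer. Each head attends to the leftmost position of maximum score, and scores take at most $K$ values. Positional encodings and feed-forward maps are arbitrary, and all activations at one position fit in $\operatorname{polylog}T$ bits. Suppose it solves the Memory Task with one input token per operation and at most $uT$ positions in total, including chain of thought. Then $uD=\Omega(\log\log T/\log(\ell K))$.*

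## 7 Conclusion

For an append-only database with random or oldest-first ties, we determined the online cost of reading the latest value up to constant factors, in the range of Theorem 1. Retrieved records and score levels enter only through their product $\ell K$. Random tie-breaking multiplies this product by $\log(u\log T)$, and no choice of embedding improves the order of either bound.

## Limitations

The lower bounds concern online memory and do not bound the time needed for a particular offline computation. They fail if entries can be deleted or ties go to the newest entry, since one access per read then suffices. The random rule draws a fresh order for each query; one persistent random order is not analysed. The results are asymptotic, and $\Lambda_0$ is large. The upper bound specifies a retrieval procedure and its embeddings, without constructing Transformer weights.

## References

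Anonymous. n.d. The expressiveness power of LLM-based agent under the constrain of finite context length. ACL submission.

P. Beame and F. Fich. 2002. Optimal bounds for the predecessor problem and related problems. *JCSS*, 65.

J. Bentley and J. Saxe. 1980. Decomposable searching problems I. *Journal of Algorithms*, 1.

A. Broder. 1997. On the resemblance and containment of documents. *Compression and Complexity of Sequences*.

M. Brösamle. 2026. Latest exact match attention. arXiv:2609.25802.

P. Dietz. 1989. Fully persistent arrays. *WADS*.

M. Fredman and M. Saks. 1989. The cell probe complexity of dynamic data structures. *STOC*.

J. Iacono and M. Pătraşcu. 2012. Using hashing to solve the dictionary problem (in external memory). *SODA*.

S. Irani, M. Naor and R. Rubinfeld. 1992. On the time and space complexity of computation using write-once memory, or is pen really much worse than pencil? *Mathematical Systems Theory*, 25.

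S. Jerad, A. Svete, J. Li and R. Cotterell. 2025. Unique hard attention: A tale of two sides. arXiv:2503.14615.

Y. Li, A. Svete, A. Sabharwal and W. Merrill. 2026. Efficiently representing algorithms with chain-of-thought transformers. arXiv:2606.19697.

W. Merrill and A. Sabharwal. 2023. The expressive power of transformers with chain of thought. arXiv:2310.07923.

M. Pătraşcu and M. Thorup. 2006. Time-space trade-offs for predecessor search. *STOC*.

J. Pérez, P. Barceló and J. Marinkovic. 2021. Attention is Turing-complete. *JMLR*, 22.

Y. Qiao, L. Yu, R. Qiu and X.-S. Gao. 2026. On the Turing completeness of transformers and agents. arXiv:2609.20335.

D. Schuurmans. 2023. Memory augmented large language models are computationally universal. arXiv:2301.04589.

O. Weller, M. Boratko, I. Naim and J. Lee. 2025. On the theoretical limitations of embedding-based retrieval. arXiv:2508.21038.

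D. Willard. 1983. Log-logarithmic worst-case range queries are possible in space Θ(N). *Information Processing Letters*, 17.

Z. Zhao, X. Guo, J. Zhang, Y. Zhang and Y. Chen. 2026. Harnessing LLMs as agents: What does it cost? arXiv:2610.02488.

## A Technical Lemmas

**Lemma 1.** *Suppose the present labels in a list of $n$ distinct labels form a prefix. Under either rule, its length can be found with $O(1+\log n/\log(\ell K))$ accesses. Under random ties, if each present label was inserted once with copies, $O(1+\log n/\log(\ell Km))$ expected accesses suffice.*

*Proof.* Finding the last present label among $f$ evenly spaced pivots reduces $z$ candidate lengths to at most $\lceil z/(f+1)\rceil$. We never use more pivots than there are labels.

A top-1 query can give increasing positive scores to $K-1$ pivots and score $0$ to everything else. One access thus handles $f=\ell(K-1)$ pivots, and $f+1\ge\sqrt{\ell K}$. This proves the first bound, and also the second when $m\le\ell K$.

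If $m>\ell K$, take pivots $\lambda_1,\dots,\lambda_m$ and set $i_0=0$. Make a top-1 query giving score $1$ to the labels $(\lambda_i,i)$ with $i>i_0$, and $0$ to all others. If such a label is returned, set $i_0$ to its index and repeat. Otherwise stop.

On stopping, $i_0$ indexes the last present pivot, or is $0$ if there is none. Until that pivot is found, it has more matching entries than all earlier pivots together, so each query returns it with probability above $1/2$. The expected number of accesses is therefore at most $3$. ∎

**Lemma 2.** *There are unit vectors $e_\lambda$ of dimension $O(\log^6T)$ such that every score in Section 5.1 has the form $\phi(\lambda)=\lfloor\langle q,e_\lambda\rangle\rfloor$, where $\lambda$ is the record's label.*

*Proof.* All searched lists have length $O(\log T)$, since $s\le2L$. Hence $\sum_\lambda\phi(\lambda)=O(\log^2T)$.

Encode labels with a common length of $O(\log T)$ bits, and read these as the coefficients of a polynomial over $\mathbb F_p$. Let $e_\lambda\in\mathbb R^{p^2}$ be the indicator of its graph, divided by $\sqrt p$. Distinct labels have inner product between $0$ and $O(\log T)/p$.

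Take $q=\sum_\lambda\phi(\lambda)e_\lambda$ and a large enough prime $p=\Theta(\log^3T)$. Then $\phi(\lambda)\le\langle q,e_\lambda\rangle<\phi(\lambda)+1$. ∎

## B Proofs of Theorems 2 and 1

### B.1 The hard sequence

Set
$$g=\lfloor\Lambda^{1/9}\rfloor,\qquad G=g^7,\qquad h=gG,\qquad\beta=(uw)^3.$$
Taking $\Lambda_0$ large makes $g$ exceed any required constant. We have $h\le g^9\le w$ and $4h\le\beta$. Also $\beta^{h+1}\le\sqrt T$, because
$$(h+1)\log\beta\le6\Lambda^{8/9}\log(uw)\le\tfrac12\log T.$$
For $0\le d\le h+1$, let
$$n_d=\beta^{h+1-d}\big\lfloor T/(4h\beta^{h+1})\big\rfloor .$$
The floor is at least $1$, so $T/2\le4hn_0\le T$.

Traverse a complete $\beta$-ary tree of depth $h+1$ in depth-first order. Divide the depths $1,\dots,h$ into groups
$$\Gamma_J=\{(J-1)G+1,\dots,JG\},\qquad 1\le J\le g.$$
For each such depth $d$, the node on the current path carries a list $S_d$ of $n_d$ addresses. Let $\nu_0$ be uniform on $\{1,\dots,n_0\}$. For $J\ge1$, a sample from $\nu_J$ is the address at a uniform position of $S_d$, for a uniform $d\in\Gamma_J$. The operations are as follows.

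- On entering a node of depth $d\in\Gamma_J$, draw $S_d$ as $n_d$ independent samples from $\nu_{J-1}$, and write $J\bmod2$ to each.
- On leaving that node, restore the previous values with $n_d$ further writes.
- At a leaf, make $2hn_{h+1}$ reads. Each independently chooses $J$ uniformly from $\{0,\dots,g\}$ and reads an address drawn from $\nu_J$.

There are $2hn_0$ writes and $2hn_0\ge T/4$ reads. Pad the end with writes to reach $T$ operations.

**Lemma 3.** *A read drawn from $\nu_J$ has correct answer $J\bmod2$ with probability at least $1-4/\beta$.*

*Proof.* The answer is $J\bmod2$ unless the address occurs in a current list of a later group. In that case it occurs in a list of group $J+1$.

Let $c_J$ be the probability that two conditionally independent samples from $\nu_J$ coincide. Then $c_0=1/n_0$. Two samples use the same position of the same list with probability at most $1/n_{JG}$, and otherwise they are conditionally independent samples from $\nu_{J-1}$. So $c_J\le1/n_{JG}+c_{J-1}$, which gives $c_J\le2/n_{JG}$.

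Group $J+1$ consists of at most $2n_{JG}/\beta$ samples from $\nu_J$. A union bound finishes the proof. ∎

### B.2 One epoch hides a write

Fix the position $t$ of a read. For $0\le d\le h$, *epoch* $E_d$ is the list of records appended between entering its ancestors of depths $d$ and $d+1$. Epoch $E_{h+1}$ holds those appended between entering its leaf and starting the read.

The *snapshot* is
$$\omega=(\rho,\sigma,a,E_0,\dots,E_{h+1}),$$
where $\rho$ is the seed, $\sigma$ is the context and $a$ is the address read. Write $\omega^{-d}$ for $\omega$ with $E_d$ emptied. Let $\widehat E_d$ be the sublist that keeps each entry of $E_d$ independently with probability $1/\beta$.

Let $\mu_J$ be the law of $\omega$ when $a\sim\nu_J$. For $d\in\Gamma_J$, let $\mu_{J,d}$ be its law when $a$ is taken from a uniform position of $S_d$. Thus $\mu_J$ is the average of the $\mu_{J,d}$. Let $\delta_d$ be the total variation distance between the laws of $(\omega^{-d},\widehat E_d)$ under $\mu_{J-1}$ and under $\mu_{J,d}$.

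**Lemma 4.** *For each $1\le d\le h$, the average of $\delta_d$ over the reads $t$ is $O(g^{-4})$.*

*Proof.* Let $X$ consist of the seed and all random choices, including tie-breaks, made before entering the ancestor of depth $d$. It determines $E_0,\dots,E_{d-1}$ and $\nu_{J-1}$. Let
$$Y=(\sigma,\widehat E_d,E_{d+1},\dots,E_{h+1}).$$
Given $X$, the addresses $S_d[i]$ are independent with law $\nu_{J-1}$. Therefore
$$\sum_{i=1}^{n_d}I(S_d[i];Y\mid X)\le I(S_d;Y\mid X)\le H(Y).$$
The $i$-th summand is the Kullback–Leibler divergence of $(X,Y,S_d[i])$ from $(X,Y,a')$, where $a'$ is a fresh sample from $\nu_{J-1}$. The pair $(\omega^{-d},\widehat E_d)$ is a function of $(X,Y,a)$. Convexity and Pinsker's inequality now give $\delta_d^2\le H(Y)/n_d$.

If $Y$ contains $M$ records, it has a prefix-free encoding of length at most $B+h+1+(w+1)M$. For any $e\le h+1$, the epochs $E_e,\dots,E_{h+1}$ are appended inside the ancestor of depth $e$. The $\beta^e$ nodes of that depth occupy disjoint periods and contain equally many reads. Averaged over $t$, these epochs thus have expected total length at most $uT/\beta^e$.

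Taking $e=d$ and $e=d+1$, the average of $\mathbb E M$ is at most
$$2uT/\beta^{d+1}\le16hu\,n_d/\beta.$$
Also $B+h+1\le2\sqrt T$, and $n_d\ge T/(8h\beta^h)\ge\beta\sqrt T/(8h)$. So the average of $\delta_d^2$ is $O(huw/\beta)=O(1/w)=O(g^{-9})$. Jensen's inequality completes the proof. ∎

### B.3 Duplicates are of limited use

Fix an integer $R\ge0$. The *run* on a snapshot is the execution of the read, aborted if it attempts more than $R$ accesses. Shorter runs are padded with empty accesses. Records appended during the run form an extra epoch, which is the newest.

Under random ties, all runs use one table $\pi$ of independent uniform priorities in $[0,1]$. The table is independent of the snapshots. It is indexed by the access, the query within the access, the epoch, and the position within the epoch. Each run then has the correct law.

Under either rule, emptying an epoch from which a query returns no entry leaves its reply unchanged. In particular, if the run on $\omega$ receives no entry of $E_d$, it equals the run on $\omega^{-d}$.

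Consider a query of the run on $\omega^{-d}$ together with one score value. For this *pair*, let $x$, $\hat x$ and $y$ count the entries with that score in $E_d$, in $\widehat E_d$, and in that run's current database, respectively. Call $E_d$ *crowded* if some pair has
$$x>\max\{8\beta,\,2y/g\}.$$

**Lemma 5.** *Suppose $R\ell K\le g$, and let $d$ be uniform in $\Gamma_J$.*

*(a) If $\omega\sim\mu_{J-1}$ is independent of $d$, its run receives an entry of $E_d$ with probability at most $g^{-6}$.*

*(b) If $\omega\sim\mu_{J,d}$, then $E_d$ is crowded with probability at most $8g^{-2}+2\,\mathbb E_d\delta_d$.*

*Proof.* A run receives at most $R\ell\le g$ entries, and $d$ has $g^7$ possible values. This proves (a).

For (b), let $\mathcal A$ be the event that some pair has $\hat x>y/(\beta g)$. For each $d$, this event is determined by $(\omega^{-d},\widehat E_d,\pi)$.

First let $\omega\sim\mu_{J-1}$. The run on $\omega$ has at most $g$ combinations of a query and a score. For each, at most $g^4$ epochs hold more than a $g^{-4}$ fraction of the entries with that score. Together with (a), this shows that, except with probability $2g^{-2}$, the runs on $\omega$ and $\omega^{-d}$ coincide and every pair has $x\le g^{-4}(x+y)$.

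In that case $x\le2g^{-4}y$. By Markov's inequality, a given pair has $\hat x>y/(\beta g)$ with probability at most $2g^{-3}$; if $y=0$, then $x=0$ and this cannot happen. Hence $\Pr[\mathcal A]\le4g^{-2}$.

Under $\mu_{J,d}$ it follows that $\Pr[\mathcal A]\le4g^{-2}+\mathbb E_d\delta_d$. Now condition on $(d,\omega,\pi)$ with $E_d$ crowded, and take a pair witnessing this. Chebyshev's inequality gives $\hat x\ge x/(2\beta)>y/(\beta g)$ with probability at least $1-4\beta/x\ge1/2$. So the probability of being crowded is at most $2\Pr[\mathcal A]$. ∎

### B.4 The chain of snapshots

Draw $\omega_0\sim\mu_0$. For $J=1,\dots,g$, choose $d_J$ uniformly in $\Gamma_J$, independently of everything so far. Take a coupling of $\mu_{J-1}$ and $\mu_{J,d_J}$ whose snapshots agree outside epoch $d_J$ with probability at least $1-\delta_{d_J}$. Draw $\omega_J$ from this coupling conditionally on $\omega_{J-1}$.

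By induction, $\omega_J$ has law $\mu_{J,d_J}$ given $d_J$, and law $\mu_J$ overall. Call the chain *good* if, for every $J\ge1$:

1. $\omega_{J-1}^{-d_J}=\omega_J^{-d_J}$;
2. the run on $\omega_{J-1}$ receives no entry of epoch $d_J$;
3. epoch $d_J$ of $\omega_J$ is not crowded.

If $R\ell K\le g$, Lemmas 4 and 5 show that the chain is good with probability $1-O(1/g)$, averaged over $t$.

Say that $J$ *breaks* at access $\tau$ if this is the first access at which the runs on $\omega_{J-1}$ and $\omega_J$ receive different replies. The breaks through access $\tau$ cut $\{0,\dots,g\}$ into $N_\tau$ intervals, with $N_0=1$. Put
$$F=\begin{cases}1+\ell K&\text{under oldest-first ties},\\ 1+\ell K\,(3+\ln(8\beta g))&\text{under random ties}.\end{cases}$$

**Lemma 6.** $\mathbb E[N_R\mathbf 1_{\rm good}]\le F^R$.

*Proof.* Fix snapshots and depths satisfying condition 1 for all $J$. All runs start from the same $(\rho,\sigma,a)$. Runs in the same interval after access $\tau-1$ have therefore appended the same records, and they make the same queries at access $\tau$.

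Let $A_J$ be epoch $d_J$ of $\omega_J$. Since $d_1<\dots<d_g$, the snapshot $\omega_J$ contains $A_1,\dots,A_J$ in this order.

Suppose the chain is good and $J$ breaks at access $\tau$. By conditions 1 and 2, the run on $\omega_{J-1}$ equals the run on $\omega_J^{-d_J}$. The run on $\omega_J$ makes the same queries at access $\tau$ and gets a different reply. It must therefore receive an entry of $A_J$ at that access.

*Oldest-first ties.* Suppose a query $(\phi,k)$ returns an entry of $A_J$. That entry is among the first $k$ of its score in the concatenation $A_1\cdots A_g$. This happens for at most $kK$ values of $J$. Each interval thus acquires at most $\ell K$ breaks per access, and $N_R\le F^R$ on a good chain.

*Random ties.* Condition also on the priorities of accesses before $\tau$. Fix an interval, one of its queries $(\phi,k)$, and a score. Let $x_J$ count the entries of $A_J$ with that score. For $J\ge1$ in the interval, let $y_J$ count the other entries with that score in the current database of run $J$.

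Call it a *small hit* if run $J$ receives one of these $x_J$ entries and $x_J\le\max\{8\beta,2y_J/g\}$. On a good chain every break comes with a small hit, by condition 3 and the argument above.

For $x_J\ge1$, run $J$ receives such an entry with probability at most $kx_J/(x_J+y_J)$. The indices with $x_J\le2y_J/g$ contribute at most $2k$ small hits in expectation. For the indices with $1\le x_J\le8\beta$, we use $y_J\ge\sum_{i<J}x_i$. Their values $x_J$ sum to at most $8\beta g$, so summing over these indices gives
$$\sum_J\frac{x_J}{x_J+y_J}\le\sum_{n=1}^{8\beta g}\frac1n\le1+\ln(8\beta g).$$
Summing over scores and queries, each interval has at most $F-1$ small hits in expectation.

Let $N'_\tau=N_\tau$ if every break through access $\tau$ came with a small hit, and let $N'_\tau=0$ otherwise. Then $\mathbb EN'_\tau\le F\,\mathbb EN'_{\tau-1}$. On a good chain $N'_R=N_R$, which proves the lemma. ∎

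### B.5 Completing the proofs

*Proof of Theorem 2.* Let $\bar r$ be the expected number of accesses of a uniformly chosen read in the hard sequence. The cost of the agent is at least $\bar r/4$, so we may assume $\bar r$ is finite. Set $R=\lfloor20\bar r\rfloor$.

Let $P$ be the probability that the run on $\omega_J$ outputs $J\bmod2$, for uniform $t$ and $J$. Correctness, Markov's inequality and Lemma 3 give
$$P\ge\frac23-\frac1{20}-\frac4\beta>0.6 .$$

Suppose that $F^R\le\sqrt g$. Then $R\ell K\le F^R\le g$, so the chain is good with probability $1-O(1/g)$. On a good chain, the output is constant on each of the $N_R$ intervals. It therefore equals $J\bmod2$ for at most $(g+1+N_R)/2$ indices $J$. Lemma 6 gives
$$P\le\frac12+\frac{\sqrt g}{2(g+1)}+O(1/g),$$
which is a contradiction for large $g$.

Hence $F^R>\sqrt g$, and
$$20\bar r\ge R\ge\max\Big\{1,\frac{\log g}{2\log F}\Big\}.$$
We have $\log g=\Omega(\log\Lambda)$. Also, $\log F$ is $O(\log(\ell K))$ under oldest-first ties and $O(\log(\ell K\log(uw)))$ under random ties. ∎

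*Proof of Theorem 1.* Section 5.1 proves the upper bounds. For $w\le\log^cT$ and large $T$, we have $\log(uw)=O(\log(u\log T))$ and
$$\Lambda\ge\tfrac12\min\{\log_uT,\ \log T/\log w\}\ge\tfrac12\sqrt{\log_uT}.$$
For small enough $\varepsilon$, this gives $\Lambda\ge\Lambda_0$ and $\log\Lambda=\Omega(\log\log_uT)$. Theorem 2 then yields the lower bounds. ∎

## C Proofs of the Corollaries

*Proof of Corollary 1.* By Theorem 1,
$$r_{\rm old}=O(1)\iff\log_uT\le(\ell K)^{O(1)},$$
$$r_{\rm rand}=O(1)\iff\log_uT\le\big(\ell K\log(u\log T)\big)^{O(1)}.$$
For polylogarithmic $u$, we have $\log_uT=(\log T)^{1-o(1)}$ and $\log(u\log T)=O(\log\log T)$, which gives (a). For constant $\ell K$, the two conditions become $\log T=O(\log u)$ and $\log T\le(\log u+\log\log T)^{O(1)}$, which gives (b). ∎

*Proof of Corollary 2.* If $u\ge\log T$, the claim is immediate. Otherwise, simulate the Transformer by an agent that appends one record per position. The record holds the position number and the activations of all layers, so $w$ is polylogarithmic. The context holds the position counter and the last token.

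At each position, a layer takes one access with $\ell$ top-1 queries under oldest-first ties. If a head may attend to the current position, the agent compares that score with the retrieved one itself.

The agent makes at most $uT$ appends and $uDT$ accesses. Apply Theorem 2 with append budget $\lceil\log T\rceil$, for which $\Lambda=\Omega(\log T/\log\log T)$. This gives $uD=\Omega(\log\log T/\log(\ell K))$. ∎
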